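# Minimax Regret for Adversarial Online Control in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret for controlling a known linear system under adversarial disturbances and strongly convex costs, relative to the best stabilizing state-feedback law. With state dimension $d_x$, input dimension $d_u$, horizon $T$ and $k=\min\{d_x,d_u\}$, the rate is $d_x\log(1+\sqrt{kT}/d_x)=O(d_x\log T)$, and a deterministic algorithm with closed-form updates attains it. For quadratic costs, the best previous bounds were $O(d_xd_u\log^3T)$ in polynomial time and $O(d_xd_u\log T)$ by exponential weights over a cover of the feedback gains. Our algorithm regresses on its own past trajectory instead of on past disturbances. In these coordinates, the curvature of the costs pays for the entire memory of the benchmark policy.

## 1 Introduction

A controller that has no reliable noise model can still aim to perform as well as the feedback law best suited to the noise that actually occurs. Agarwal et al. (2019a) formalized this goal for a known linear system

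$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,\tag{1}$$

with states $x_t\in\mathbb R^{d_x}$, inputs $u_t\in\mathbb R^{d_u}$ and adversarial disturbances $\|w_t\|\le1$. Write $z_t=(x_t,u_t)$. Let $z_t^K=(x_t^K,u_t^K)$ be the trajectory that the law $u=-Kx$ would produce under the same disturbances. For costs $\ell_t$ and a class $\mathcal K$ of stabilizing gains, the regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(z_t)-\inf_{K\in\mathcal K}\sum_{t=1}^T\ell_t(z_t^K).$$

**Two gaps in the known rates.** Foster and Simchowitz (2020) gave an efficient algorithm with regret $O(d_xd_u\log^3T)$ for known quadratic costs. Xu (2026) recently obtained $O(d_xd_u\log T)$ by running exponential weights over a finite cover of $\mathcal K$. In general such a cover has size exponential in $d_xd_u$. These results leave open whether a single logarithm is achievable in polynomial time, and whether the number of parameters $d_xd_u$ is the right prefactor. We answer both questions.

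### 1.1 Contributions

We propose the *residual Newton step* (RNS, Algorithm 1).

**Theorems 1 and 3 (informal).** *RNS runs in polynomial time and has regret $O(d_x\log(1+\sqrt{kT}/d_x))$. No algorithm improves on this rate by more than a constant factor, even for a fixed, known quadratic cost.*

| | Costs | Regret | Computation |
|---|---|---|---|
| Foster and Simchowitz (2020) | known quadratic | $O(d_xd_u\log^3T)$ | polynomial |
| Simchowitz (2020) | strongly convex | $\mathrm{poly}(\log T)$ | polynomial |
| Xu (2026) | strongly convex | $O(d_xd_u\log T)$ | enumerates a cover |
| **Theorem 1** | strongly convex | $O(d_x\log T)$ | polynomial |
| **Theorem 3** (for $T\ge d_x^4$) | known quadratic | $\Omega(d_x\log T)$ | any |

**What is the price of convexification?** The efficient algorithms above compete with a convex relaxation of $\mathcal K$: the *disturbance-action policies* (DAPs) or a close variant. We prove that regret against DAPs is $\Omega(d_x\log^2T)$ in the worst case (Theorem 4). So the optimal rate cannot be reached by bounding regret against this relaxation.

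**Dependence on system parameters.** Our optimality claim concerns $(T,d_x,d_u)$, with norm, curvature and stability parameters held fixed. The gain over Foster and Simchowitz does not come at the expense of those parameters: one tuning of RNS matches or improves every exponent in their bound (Corollary 1). The covering method of Xu has a better dependence on the stability margin than ours.

### 1.2 Our approach: Online learning with residuals

A DAP has $m\asymp\log T$ blocks of parameters, one per lag, and block $i$ has norm of order $\gamma^i$ for some $\gamma<1$. Learning block $i$ costs about $\log(1+\gamma^{2i}T)$. The decay sits inside the logarithm, so the total is of order $\log^2T$.

We move the decay outside the logarithm by penalizing the *output* of block $i$ with weight $\gamma^{-i}$. Learning that block then costs $\gamma^i\log T$, which is summable over $i$. The difficulty is that the comparator also pays the penalty, and for a DAP that payment is linear in $T$.

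We therefore change the features. The *residual* $r_t=u_t+Kx_t$ measures how far the learner's input is from obeying the law $K$. We show that the comparator's action is a linear function of the learner's current state, plus a geometrically decaying filter of past residuals. Each residual is linear in a past state and input of the learner, so this is a linear model in observable features. Each residual is also at most a constant times $\|z_t-z_t^K\|$. The comparator's total penalty is thus a small multiple of $\sum_t\|z_t-z_t^K\|^2$, and strong convexity subtracts exactly such a term from the regret.

### 1.3 Related work

**Fast rates for known systems.** Agarwal et al. (2019a) introduced DAPs and obtained $\tilde O(\sqrt T)$ regret through online convex optimization with memory (Anava et al., 2015). Polylogarithmic regret was first shown under stochastic excitation (Agarwal et al., 2019b; Simchowitz et al., 2020), and then for arbitrary disturbances (Foster and Simchowitz, 2020; Simchowitz, 2020). From Simchowitz (2020) we take the affine-memory formulation and the idea of preconditioning with features rather than gradients. The closest result to ours is Corollary 7.2 of Xu (2026). It also spends strong convexity to pay for the dynamics, through a Jensen gap for mixtures of trajectories.

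**Online regression.** RNS belongs to the family of the online Newton step (Hazan et al., 2007). Penalizing the current prediction is the device of Vovk (2001) and Azoury and Warmuth (2001). Constraining the prediction instead of the parameter follows Luo et al. (2016). Retaining a negative quadratic term is the offset method of Rakhlin and Sridharan (2014). For multivariate least squares, the leading term is known not to depend on the output dimension; see, for example, Theorem 1 of Pai and Zheng (2026), who use it to obtain $O(\log^2T)$ regret against Luenberger predictors. Regressing on a model's own past outputs is classical in system identification, under the name pseudo-linear regression (Ljung and Söderström, 1983). What is new here is the combination of the residual expansion with lag-dependent output penalties.

**Lower bounds.** We use the Bayesian method for online regression (Vovk, 2001), in the van Trees form of Gaillard et al. (2019). Simchowitz et al. (2020, Appendix B.2) also discuss lower bounds for known systems; our concern is the joint dependence on horizon and dimensions. A lag-by-lag sum like the one behind Theorem 4 appears in the work of Aggarwal (2026) on logistic prediction.

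### 1.4 Preliminaries

**Costs and feedback.** Each $\ell_t$ is differentiable and $\alpha$-strongly convex, with $\|\nabla\ell_t(z)\|\le L\max\{1,\|z\|\}$. Comparing gradients at opposite unit vectors shows that $\alpha\le L$. The learner sees $x_t$, plays $u_t$, and then sees $g_t=\nabla\ell_t(z_t)$. Costs and disturbances may be chosen adaptively, since all our upper bounds hold pathwise.

**Benchmark.** For $\kappa\ge1$ and $\gamma\in[1/2,1)$, let $\tau=(1-\gamma)^{-1}$ and

$$\mathcal K=\{K:\ \|K\|\le\kappa,\ \ \|(A-BK)^i\|\le\kappa\gamma^i\text{ for all }i\ge0\}.$$

This class contains the $(\kappa,\gamma)$-strongly stable benchmark of Foster and Simchowitz.

**Problem parameters.** Fix any gain $K_\circ$ for which $A_\circ=A-BK_\circ$ is stable, such as the Riccati gain. Define

$$\Phi_n=\begin{bmatrix}I\\-K_\circ\end{bmatrix}A_\circ^n,\qquad G_0=\begin{bmatrix}0\\I\end{bmatrix},\qquad G_n=\Phi_{n-1}B\quad(n\ge1).$$

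Let $S=\sum_{n\ge0}\|\Phi_n\|$, $\ \mathcal G=\sum_{n\ge0}(n+1)\|G_n\|$ and $\bar\kappa=\kappa+\|K_\circ\|$, and set

$$D=2\bar\kappa\kappa\tau,\quad X=S(1+\|B\|D)+D,\quad Y=LX,\quad \rho=2\bar\kappa\kappa(1+\|A\|+\|B\|+\|A_\circ\|).\tag{2}$$

The notation $O_\star(\cdot)$ hides polynomial factors in $\kappa,\tau,L,\alpha^{-1},\|A\|,\|B\|,\|K_\circ\|,S,\mathcal G$. It hides no explicit dependence on $T$, $d_x$ or $d_u$.

**Additional notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For matrices, $\langle M,M'\rangle=\mathrm{tr}(M^\top M')$ and $\|M\|_\Lambda^2=\mathrm{tr}(M\Lambda M^\top)$. Signals are zero at times $t\le0$.

### 1.5 Organization

Section 2 presents the algorithm and derives its guarantee from an online learning theorem, which Section 3 proves. Section 4 states the lower bounds. Section 5 treats partial observation and dynamic controllers. The appendices contain the remaining proofs.

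## 2 Residual Newton step: Optimal regret for online linear control

The construction has four steps.

1. We play $u_t=-K_\circ x_t+v_t$ with $\|v_t\|\le D$. This keeps the state bounded and leaves an online learning problem in $v_t$.
2. We express every benchmark policy through the learner's own trajectory.
3. We learn that representation by a Newton-type method with lag-dependent output penalties.
4. We remove the input dimension from the resulting log-determinant.

**Theorem 1.** *Let $k=\min\{d_x,d_u\}$ and $T\ge k$. With the parameters given below, RNS guarantees*

$$\mathrm{Reg}_T\le 6C\rho^2\cdot d_x\log\Big(1+\frac{\sqrt{kT}}{d_x}\Big)=O_\star\big(d_x\log(1+T)\big),\qquad\text{where } C:=\frac{6Y^2\mathcal G^2\rho^2\tau^2}{\alpha}.$$

*Each round takes $O(m(d_x+d_u)^4)$ arithmetic operations, where $m=O_\star(\log(1+T))$.*

### 2.1 Online learning with affine memory

Consider the following protocol. In round $t$ the learner observes a feature $\xi_t\in\mathbb R^p$ with $\|\xi_t\|\le X$, plays $v_t\in\mathbb R^q$ with $\|v_t\|\le D$, and observes $g_t$ with $\|g_t\|\le Y$. Features may depend arbitrarily on past play. For a comparator sequence $v^\star$, define

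$$e_t=\sum_{s\le t}G_{t-s}(v_s-v_s^\star),\qquad \mathcal E=\sum_{t=1}^T\|e_t\|^2.\tag{3}$$

**Lemma 2.1.** *Play $u_t=-K_\circ x_t+v_t$ with $\|v_t\|\le D$, and take $\xi_t=x_t$. Then $\|\xi_t\|\le X$ and $\|g_t\|\le Y$. For $K\in\mathcal K$ and $v_t^\star=(K_\circ-K)x_t^K$, we have $e_t=z_t-z_t^K$ and*

$$\sum_{t=1}^T\big(\ell_t(z_t)-\ell_t(z_t^K)\big)\le\sum_{t=1}^T\langle g_t,e_t\rangle-\frac\alpha2\mathcal E.\tag{4}$$

*Proof.* Unrolling (1) gives $z_t=\sum_{s\le t}G_{t-s}v_s+\sum_{s<t}\Phi_{t-1-s}w_s$. Hence $\|z_t\|\le X$ and $\|g_t\|\le LX$. Since $u_t^K=-K_\circ x_t^K+v_t^\star$, the same formula with $v^\star$ in place of $v$ gives $z_t^K$. So $e_t=z_t-z_t^K$, and (4) is strong convexity. ∎

### 2.2 Residual expansions

**Definition 1.** On a given run, a sequence $v^\star$ with $\|v_t^\star\|\le D/2$ has a *residual expansion of rank $k$* if there are matrices $\Delta,H_1,H_2,\dots$ of rank at most $k$ with the following properties. Put $r_t=v_t-\Delta\xi_t$ and $H_0=I$. Then

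- **(a)** $v_t^\star=\Delta\xi_t+\sum_{i\ge1}H_ir_{t-i}$ for all $t\le T$;
- **(b)** $\|H_i[-\Delta,\ I]\|\le\rho\gamma^i$ for all $i\ge0$;
- **(c)** $\sum_{t=1}^T\|H_ir_t\|^2\le\rho^2\gamma^{2i}\mathcal E$ for all $i\ge0$.

Property (c) is what distinguishes this representation from a DAP. The lagged terms are small whenever the learner's trajectory is close to the comparator's.

**Lemma 2.2.** *For every $K\in\mathcal K$ and every run, the sequence $v^\star$ of Lemma 2.1 has a residual expansion of rank $\min\{d_x,d_u\}$.*

*Proof.* Let $\Delta=K_\circ-K$ and $A_K=A-BK$. We have $\|\Delta\|\le\bar\kappa$ and $\|x_t^K\|\le\kappa\tau$, so $\|v_t^\star\|\le D/2$.

The residual is $r_t=u_t+Kx_t$, so (1) reads $x_{t+1}=A_Kx_t+Br_t+w_t$. Subtracting the recursion for $x^K$ gives $x_t-x_t^K=\sum_{i\ge1}A_K^{i-1}Br_{t-i}$. Thus (a) holds with

$$H_i=-\Delta A_K^{i-1}B,$$

and all ranks are at most $\mathrm{rank}\,\Delta\le\min\{d_x,d_u\}$.

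For $i\ge1$, the identities $B\Delta=A_K-A_\circ$ and $BK=A-A_K$ give

$$\|H_i[-\Delta,I]\|\le\bar\kappa\kappa\gamma^{i-1}(1+\|A_\circ\|+\|B\|),\qquad \|H_i[K,I]\|\le\bar\kappa\kappa\gamma^{i-1}(1+\|A\|+\|B\|).$$

Both are at most $\rho\gamma^i$, because $\gamma\ge1/2$. For $i=0$, both norms are at most $2\bar\kappa\le\rho$. The first bound is (b). Since $[K,I]z_t^K=0$, we have $r_t=[K,I]e_t$, so the second bound gives (c). ∎

### 2.3 A Newton step with output penalties

Let $\zeta_t=(\xi_t,v_t)$. The feature vector $\phi_t$ stacks the blocks $\phi_{t,0}=\xi_t$ and $\phi_{t,i}=\zeta_{t-i}$ for $1\le i\le m$. A parameter $\Theta=[\Theta^{[0]},\dots,\Theta^{[m]}]$ predicts $\Theta\phi_t$. Set

$$m=\big\lceil\tau\log\big(2T\rho\tau(1+X/D)\big)\big\rceil,\qquad\mu=\frac{\alpha}{4\rho^2\tau},\qquad\mu_0=\frac{\mu}{2\tau},\qquad\mu_i=\mu\gamma^{-i}\quad(i\ge1).$$

These weights satisfy

$$\mu_0\sum_{i=1}^m\mu_i^{-1}\le\frac12,\qquad\sum_{i=0}^m\mu_i^{-1}\le\frac{3\tau}{\mu}.\tag{5}$$

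For a regularization parameter $\lambda>0$, define

$$V_{t,i}=\lambda I+\sum_{s\le t}\phi_{s,i}\phi_{s,i}^\top,\qquad\Lambda_t=\mathrm{diag}(\mu_0V_{t,0},\dots,\mu_mV_{t,m}),\qquad\psi_t(\Theta)=\frac12\sum_{i=1}^m\mu_i\|\Theta^{[i]}\phi_{t,i}\|^2.$$

The penalty $\psi_t$ omits block $0$.

> **Algorithm 1: Residual Newton step.** Start with $\Theta_0=0$ and $\nabla_0=0$. For $t=1,\dots,T$:
>
> 1. Observe $\xi_t$ and form $\phi_t$.
> 2. Compute
> $$\Theta_t=\operatorname*{argmin}_{\Theta:\ \|\Theta\phi_t\|\le D}\Big\{\langle\nabla_{t-1},\Theta\rangle+\psi_t(\Theta)+\tfrac12\|\Theta-\Theta_{t-1}\|_{\Lambda_{t-1}}^2\Big\}.\tag{6}$$
> 3. Play $v_t=\Theta_t\phi_t$. In the control problem, apply $u_t=-K_\circ x_t+v_t$.
> 4. Observe $g_t$ and set $\nabla_t=\sum_{s\le t}G_{t-s}^\top g_t\phi_s^\top$.

Appendix A.1 solves (6) in closed form and bounds the running time. The main technical result is the following bound, in which the number of lags $m$ does not appear.

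**Theorem 2.** *Consider the protocol of Section 2.1 with any positive $D,X,Y,\alpha$, any $\rho\ge1$, and any matrices $(G_n)$ with $\mathcal G<\infty$. For every $v^\star$ with a residual expansion of rank $k$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\langle g_t,e_t\rangle\le\frac\alpha4\mathcal E+\frac{\alpha\lambda k}{8}+C\cdot\mathsf{LD}+Y\mathcal GD,\qquad\mathsf{LD}:=\log\det\Big(I+\frac1\lambda\sum_{t=1}^T\zeta_t\zeta_t^\top\Big).$$

The crude estimate $\mathsf{LD}=O((d_x+d_u)\log T)$ already gives an efficient algorithm with a single logarithm. Appendix A.2 computes the constants for the linear-quadratic problem.

**Corollary 1.** *Let $\ell_t(x,u)=x^\top R_xx+u^\top R_uu$, and let $K_\circ$ be the Riccati gain. In the notation and under the standing assumptions of Foster and Simchowitz (2020), recalled in Appendix A.2, RNS with $\lambda=X^2$ has*

$$\mathrm{Reg}_T=O\big((d_x+d_u)\log(1+T)\cdot\beta_\star^{11}\Psi_\star^{8}\Gamma_\star^{10}\kappa^8(1-\gamma)^{-4}\big).$$

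Their Theorem 1 gives $\tilde O\big(d_xd_u\log^3T\cdot\beta_\star^{11}\Psi_\star^{19}\Gamma_\star^{11}\kappa^8(1-\gamma)^{-4}\big)$.

### 2.4 Removing the input dimension

The vector $\zeta_t$ has $p+q$ coordinates, but up to the residual its last $q$ coordinates are a linear function of the first $p$. We can therefore charge them to $\mathcal E$ as well.

**Lemma 2.3.** *If $v^\star$ has a residual expansion of rank $k$, then*

$$\mathsf{LD}\le p\log\Big(1+\frac{TX^2}{\lambda p}\Big)+k\log(1+\rho^2)+\frac{\rho^2\mathcal E}{\lambda}.$$

*Proof.* Let $W=I+\lambda^{-1}\sum_t\zeta_t\zeta_t^\top$ and $J=\begin{bmatrix}I&0\\-\Delta&I\end{bmatrix}$. The positive definite matrix $JWJ^\top$ has the same determinant as $W$. Its diagonal blocks are

$$W_1=I+\lambda^{-1}\sum_t\xi_t\xi_t^\top,\qquad W_2=I+\Delta\Delta^\top+\lambda^{-1}\sum_tr_tr_t^\top.$$

Fischer's inequality gives $\det W\le\det W_1\det W_2$. By AM–GM, $\log\det W_1\le p\log(1+TX^2/(\lambda p))$. By concavity of $\log\det$ and $I+\Delta\Delta^\top\succeq I$,

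$$\log\det W_2\le\log\det(I+\Delta\Delta^\top)+\lambda^{-1}\sum_t\|r_t\|^2.$$

Now use $\mathrm{rank}\,\Delta\le k$, together with (b) and (c) for $i=0$. ∎

Put $\lambda_0=4C\rho^2/\alpha$. For every $\lambda\ge\lambda_0$, Theorem 2 and Lemma 2.3 give

$$\sum_{t=1}^T\langle g_t,e_t\rangle-\frac\alpha2\mathcal E\le\frac{\alpha\lambda k}8+Cp\log\Big(1+\frac{TX^2}{\lambda p}\Big)+Ck\log(1+\rho^2)+Y\mathcal GD.\tag{7}$$

**Proof of Theorem 1.** By Lemmas 2.1 and 2.2, the right side of (7) with $p=d_x$ bounds $\mathrm{Reg}_T$. Let

$$\sigma=\sqrt{kT}/d_x,\qquad\mathfrak R=d_x\log(1+\sigma),\qquad\bar n=d_x\min\{1,\sigma\}.$$

Since $T\ge k$, we have $1\le k\le\bar n\le\mathfrak R/\log2$. Choose $\lambda=\lambda_0\bar n/k\ge\lambda_0$.

From $L\ge\alpha$, $X\ge D$ and $\mathcal G,\rho,\tau\ge1$ we get $\lambda_0\ge X^2$ and $Y\mathcal GD\le C$. The second term of (7) is therefore at most $Cd_x\log(1+\max\{\sigma,\sigma^2\})\le2C\mathfrak R$. The other three terms sum to at most $\frac52C\rho^2\bar n$. The total is at most $6C\rho^2\mathfrak R$. ∎

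## 3 Proving Theorem 2: Many lags for the price of one

Fix a residual expansion of $v^\star$. Define $\Theta_\star$ by $\Theta_\star^{[0]}=\Delta$ and $\Theta_\star^{[i]}=H_i[-\Delta,I]$ for $1\le i\le m$, so that $\Theta_\star^{[i]}\phi_{t,i}=H_ir_{t-i}$. For the analysis only, set $\phi_{T+1}=0$ and define $\Theta_{T+1}$ by (6).

Substituting $v_s=\Theta_s\phi_s$ into (3) gives

$$\sum_{t=1}^T\langle g_t,e_t\rangle=\underbrace{\sum_{s\le t\le T}\langle g_t,G_{t-s}(\Theta_\star\phi_s-v_s^\star)\rangle}_{\text{truncation}}+\underbrace{\sum_{t=1}^T\langle\nabla_t,\Theta_{t+1}-\Theta_\star\rangle}_{\text{learning}}+\underbrace{\sum_{s\le t\le T}\langle g_t,G_{t-s}(\Theta_s-\Theta_{t+1})\phi_s\rangle}_{\text{memory}}.\tag{8}$$

We bound the three terms in order. The step lengths $b_t=\|\Theta_{t+1}-\Theta_t\|_{\Lambda_t}$ enter the last two bounds with opposite signs and cancel.

### 3.1 Truncating the expansion

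**Lemma 3.1.** *The truncation term is at most $Y\mathcal GD$, and $\Theta_\star$ is feasible in (6) for every $t\le T+1$.*

*Proof.* By (a), (b) and $\gamma^m\le e^{-m/\tau}$, for $t\le T$ we have

$$\|\Theta_\star\phi_t-v_t^\star\|\le\sum_{i>m}\rho\gamma^i\|\zeta_{t-i}\|\le\rho\tau\gamma^m(X+D)\le\frac D{2T}.$$

Summing gives the first claim. The second follows from $\|v_t^\star\|\le D/2$, and is trivial for $t=T+1$. ∎

### 3.2 Charging the penalties to curvature

**Lemma 3.2.** *The learning term is at most $\frac\alpha4\mathcal E+\frac{\alpha\lambda k}8-\frac12\sum_{t=1}^Tb_t^2$.*

*Proof.* The objective $F_t$ in (6) is quadratic. Its second-order part is $\frac12\|\Theta\|^2_{\tilde\Lambda_t}$, where

$$\tilde\Lambda_t=\mathrm{diag}(\mu_0V_{t-1,0},\ \mu_1V_{t,1},\dots,\mu_mV_{t,m}).$$

Since $\Theta_t$ minimizes $F_t$ over a convex set containing $\Theta_\star$,

$$F_t(\Theta_t)+\tfrac12\|\Theta_\star-\Theta_t\|^2_{\tilde\Lambda_t}\le F_t(\Theta_\star).$$

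Write $P_t=\frac12\|\Theta_\star-\Theta_t\|^2_{\Lambda_t}$, and note that $\|M\|^2_{\tilde\Lambda_t}=\|M\|^2_{\Lambda_t}-\mu_0\|M^{[0]}\phi_{t,0}\|^2$ for every $M$. Rearranging,

$$\langle\nabla_{t-1},\Theta_t-\Theta_\star\rangle+\tfrac12b_{t-1}^2\le P_{t-1}-P_t+\psi_t(\Theta_\star)-\psi_t(\Theta_t)+\tfrac{\mu_0}2\|(\Theta_t^{[0]}-\Delta)\phi_{t,0}\|^2.\tag{9}$$

For $t=T+1$ the last three terms vanish. For $t\le T$, the identity $v_t=\Theta_t\phi_t$ gives

$$(\Theta_t^{[0]}-\Delta)\phi_{t,0}=r_t-\sum_{i=1}^m\Theta_t^{[i]}\phi_{t,i}.$$

By Cauchy–Schwarz and (5),

$$\tfrac{\mu_0}2\|(\Theta_t^{[0]}-\Delta)\phi_{t,0}\|^2\le\mu_0\|r_t\|^2+\mu_0\Big(\sum_{i=1}^m\mu_i^{-1}\Big)\,2\psi_t(\Theta_t)\le\mu_0\|r_t\|^2+\psi_t(\Theta_t).$$

The learner's own penalty $\psi_t(\Theta_t)$ thus cancels in (9). Summing over $t=1,\dots,T+1$,

$$\sum_{t=1}^T\langle\nabla_t,\Theta_{t+1}-\Theta_\star\rangle+\frac12\sum_{t=1}^Tb_t^2\le P_0+\sum_{t=1}^T\big(\psi_t(\Theta_\star)+\mu_0\|r_t\|^2\big).$$

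Each $\Theta_\star^{[i]}$ has rank at most $k$ and norm at most $\rho\gamma^i$, and $\mu_i\le\mu\gamma^{-i}$ for all $i\ge0$. Hence

$$P_0=\frac\lambda2\sum_{i=0}^m\mu_i\|\Theta_\star^{[i]}\|_F^2\le\frac{\lambda k\mu\rho^2\tau}{2}=\frac{\alpha\lambda k}{8}.$$

Finally, property (c) gives

$$\sum_{t=1}^T\big(\psi_t(\Theta_\star)+\mu_0\|r_t\|^2\big)\le\Big(\frac\mu2\sum_{i\ge1}\gamma^i+\mu_0\Big)\rho^2\mathcal E\le\mu\tau\rho^2\mathcal E=\frac\alpha4\mathcal E.\qquad∎$$

### 3.3 Bounding the effect of memory

**Lemma 3.3.** *The memory term is at most $\frac12\sum_{t=1}^Tb_t^2+C\cdot\mathsf{LD}$.*

*Proof.* Let $a_s=(\phi_s^\top\Lambda_s^{-1}\phi_s)^{1/2}$, and regard $a$ and $b$ as vectors in $\mathbb R^T$. For $j\ge s$ we have $\Lambda_j\succeq\Lambda_s$, so $\|(\Theta_{j+1}-\Theta_j)\phi_s\|\le a_sb_j$. Telescope $\Theta_s-\Theta_{t+1}$, and put $n=t-s$ and $l=j-s$. The memory term is then at most

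$$Y\sum_{n\ge0}\|G_n\|\sum_{l=0}^n\sum_{s=1}^{T-n}a_sb_{s+l}\le Y\mathcal G\|a\|\|b\|\le\tfrac12\|b\|^2+\tfrac12Y^2\mathcal G^2\|a\|^2.$$

In each block,

$$\phi_{s,i}^\top V_{s,i}^{-1}\phi_{s,i}=1-\frac{\det V_{s-1,i}}{\det V_{s,i}}\le\log\frac{\det V_{s,i}}{\det V_{s-1,i}}.$$

Therefore $\|a\|^2\le\sum_{i=0}^m\mu_i^{-1}\log\det(V_{T,i}/\lambda)$.

Let $W=I+\lambda^{-1}\sum_{t\le T}\zeta_t\zeta_t^\top$. For $i\ge1$ we have $V_{T,i}/\lambda\preceq W$. The matrix $V_{T,0}/\lambda$ is a principal submatrix of $W\succeq I$, so its Schur complement in $W$ has determinant at least one. Each log-determinant is thus at most $\mathsf{LD}$. By (5), $\|a\|^2\le(3\tau/\mu)\mathsf{LD}$, and $\frac12Y^2\mathcal G^2\cdot3\tau/\mu=C$. ∎

Adding Lemmas 3.1–3.3 in (8) proves Theorem 2.

## 4 Lower bounds

Let $d_x\ge2$ and $k'=\min\{d_u,\lfloor d_x/2\rfloor\}$. Both lower bounds use the instance

$$A=0,\qquad B=\begin{bmatrix}I_{k'}&0\\0&0\end{bmatrix},\qquad\ell_t(x,u)=\|x\|^2+\|u\|^2,\qquad\kappa=1,\quad\gamma=\tfrac12.\tag{10}$$

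The Riccati gain is $K_\circ=0$, and every parameter hidden by $O_\star$ is an absolute constant. Below, $c>0$ and $T_0$ are absolute constants.

**Theorem 3.** *Let $T\ge k+2$. For every randomized algorithm for (10), there is a fixed disturbance sequence on which*

$$\mathbb E\,\mathrm{Reg}_T\ge c\,d_x\log\big(1+\sqrt{kT}/d_x\big).$$

*This holds even if the benchmark contains only the gains with $\|K\|\le1/4$, all of which are $(1,\frac12)$-strongly stable.*

**Theorem 4.** *Let $T\ge\max\{d_x^8,T_0\}$ and $m'\ge\frac18\log_2T$. For every randomized algorithm for (10), there is a fixed disturbance sequence on which its expected regret against the DAPs*

$$u_t=-\sum_{i=1}^{m'}M^{[i]}w_{t-i},\qquad\|M^{[i]}\|\le2^{-(i-1)},$$

*is at least $c\,d_x\log^2T$.*

The DAP class that Foster and Simchowitz use for this instance contains a class of this form. Both proofs, in Appendix B, use the unactuated coordinates to announce which of several biased coins will be tossed next. State feedback can encode order $d_x$ biases, whereas a DAP can encode that many at each of order $\log T$ lags.

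## 5 General policy classes

Theorem 2 uses the benchmark only through Definition 1, so it extends to partial observation and to controllers with memory.

Suppose the learner sees only $y_t=C_yx_t+\eta_t\in\mathbb R^{d_y}$, where $C_y$ is known and $\|\eta_t\|\le1$ is adversarial. Costs are now functions of $z_t=(y_t,u_t)$. Assume a gain $K_\circ$ is given for which $A_\circ=A-BK_\circ C_y$ is stable. Put $\Phi_n=[I;-K_\circ]C_yA_\circ^n$, and define $G_n,S,\mathcal G,\bar\kappa,D$ as before.

A *controller of order $h$* plays $u_t=-K\xi_t$, where $\xi_t=(y_t,z_{t-1},\dots,z_{t-h})$. Let $\Upsilon_i^K$ be the closed-loop response of $\xi_{t+i}$ to an additive perturbation of $u_t$. Let $\mathcal K_h$ consist of the controllers with $\|K\|\le\kappa$, with $\|\Upsilon_i^K\|\le\kappa\gamma^i$ for all $i\ge1$, and with $\|\xi_t^K\|\le\kappa\tau$ for all $t$ and all admissible noise.

**Corollary 2.** *RNS with features $\xi_t$ and inputs $u_t=-K_\circ y_t+v_t$ has regret $O_\star(\mathrm{poly}(h)(d_y+d_u)\log(1+T))$ against $\mathcal K_h$.*

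*Proof.* Unrolling the dynamics gives

$$\|z_t\|\le X_0:=S\big(1+\|B\|(D+\|K_\circ\|)\big)+D+1+\|K_\circ\|.$$

So we may take $X=\sqrt{h+1}\,X_0$ and $Y=LX_0$. Fix $K\in\mathcal K_h$, and let $\Delta=[K_\circ,0]-K$ and $v_t^\star=\Delta\xi_t^K$. Then $\|v_t^\star\|\le D/2$. As in Lemma 2.1, $e_t=z_t-z_t^K$ and (4) holds.

The learner's trajectory is the closed loop of $K$ with inputs perturbed by $r_t=u_t+K\xi_t$. Hence $\xi_t-\xi_t^K=\sum_{i\ge1}\Upsilon_i^Kr_{t-i}$, which gives (a) with $H_i=-\Delta\Upsilon_i^K$. Moreover $r_t=(u_t-u_t^K)+K(\xi_t-\xi_t^K)$, so $\sum_t\|r_t\|^2\le2\kappa^2(h+1)\mathcal E$. Thus (b) and (c) hold with $\rho=2\bar\kappa^2\kappa\sqrt{h+1}$. Apply (7) with $\lambda=\lambda_0\ge X^2$ and $k=p=d_y+h(d_y+d_u)$. ∎

Simchowitz (2020) obtains polylogarithmic regret without restricting the order of the controller. Theorem 4 shows that a single logarithm is impossible in that generality.

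## 6 Conclusion

For known linear systems with strongly convex costs and adversarial disturbances, the minimax regret against state feedback is of order $d_x\log(1+\sqrt{kT}/d_x)$, and it is attainable in polynomial time. We have not determined the optimal dependence on the stability margin. In particular, we do not know whether an efficient method can match that of Xu (2026). It would also be interesting to find residual expansions for nonlinear policy classes.

## Appendix A Proofs from Section 2

### A.1 Running time

Let $d=d_x+d_u$. Up to a constant, the objective in (6) equals $\frac12\|\Theta-\tilde\Theta\|^2_{\tilde\Lambda_t}$, where

$$\tilde\Theta=(\Theta_{t-1}\Lambda_{t-1}-\nabla_{t-1})\tilde\Lambda_t^{-1}.$$

Let $\tilde v=\tilde\Theta\phi_t$. If $\|\tilde v\|\le D$, then $\Theta_t=\tilde\Theta$. Otherwise, note that the least value of $\|M\|^2_{\tilde\Lambda_t}$ subject to $M\phi_t=y$ is $\|y\|^2/(\phi_t^\top\tilde\Lambda_t^{-1}\phi_t)$. It follows that

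$$v_t=\frac{D\tilde v}{\|\tilde v\|},\qquad\Theta_t=\tilde\Theta+\frac{(v_t-\tilde v)\phi_t^\top\tilde\Lambda_t^{-1}}{\phi_t^\top\tilde\Lambda_t^{-1}\phi_t}.$$

The preconditioners are block diagonal, so this takes $O(md^3)$ operations.

To compute $\nabla_t$, maintain for each of the $O(md)$ feature coordinates $j$ the matrix $Z_{t,j}=\sum_{s<t}(\phi_s)_jA_\circ^{t-1-s}B$. It obeys $Z_{t+1,j}=A_\circ Z_{t,j}+(\phi_t)_jB$. Column $j$ of $\nabla_t$ is $(\phi_t)_jG_0^\top g_t+Z_{t,j}^\top\Phi_0^\top g_t$. The total is $O(md^4)$ operations per round.

### A.2 Proof of Corollary 1

Let $P_\infty$ solve the discrete algebraic Riccati equation, so that

$$P_\infty=R_x+K_\circ^\top R_uK_\circ+A_\circ^\top P_\infty A_\circ.\tag{11}$$

The parameters of Foster and Simchowitz are

$$\Psi_\star=\max\{1,\|A\|,\|B\|,\|R_x\|,\|R_u\|\},\quad\beta_\star=\max\{1,\|R_x^{-1}\|,\|R_u^{-1}\|\},\quad\Gamma_\star=\max\{1,\|P_\infty\|\}.$$

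They assume that $A_\circ$ is itself $(\kappa,\gamma)$-strongly stable. We use only the consequence $\|A_\circ\|\le\kappa$. We may take $\alpha=2/\beta_\star$ and $L=2\Psi_\star$.

With $\lambda=X^2$ and $\|\zeta_t\|^2\le2X^2$, AM–GM gives $\mathsf{LD}\le d\log(1+T)$. Also $\alpha X^2\le C$ and $Y\mathcal GD\le C$. Lemmas 2.1 and 2.2 and Theorem 2 therefore give $\mathrm{Reg}_T=O(Cd\log(1+T))$.

It remains to bound $C$. Let $\nu=\beta_\star\Gamma_\star$. Equation (11) implies $\Phi_0^\top\Phi_0\preceq\beta_\star P_\infty$ and $A_\circ^\top P_\infty A_\circ\preceq(1-1/\nu)P_\infty$. Hence $\|\Phi_n\|\le\sqrt\nu(1-1/\nu)^{n/2}$, and so

$$S=O(\nu^{3/2}),\qquad\mathcal G=O(\Psi_\star\nu^{5/2}),\qquad\bar\kappa\le2\max\{\kappa,\sqrt\nu\},\qquad\|A_\circ\|\le\min\{\kappa,\sqrt\nu\}.$$

In particular, both $\bar\kappa$ and $\bar\kappa\|A_\circ\|$ are at most $2\kappa\sqrt\nu$. Substituting into (2) gives $\rho=O(\Psi_\star\kappa^2\sqrt\nu)$ and $Y=O(\Psi_\star^2\nu^2\kappa^2\tau)$. Therefore $C=O(\beta_\star\Psi_\star^8\nu^{10}\kappa^8\tau^4)$. ∎

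## Appendix B Proofs from Section 4

### B.1 Embedding coin tosses

Let $d'=d_x-k'$. Then $k'\ge k/3$ and $d'\ge\max\{k',d_x/2\}$. Let $\mathbf e_1,\dots,\mathbf e_{k'}$ be the first $k'$ coordinate vectors of $\mathbb R^{d_u}$. Let $\mathbf f_1,\dots,\mathbf f_{d'}$ be the last $d'$ coordinate vectors of $\mathbb R^{d_x}$; these are orthogonal to the range of $B$.

Fix the following deterministic data:

- disjoint sets $I_j\subseteq\{2,\dots,T-1\}$ of size $N$, indexed by $j\in\mathcal J$;
- a map $\iota:\mathcal J\to[k']$;
- *cues* $\mathbf c_t\in\{0,\mathbf f_1,\dots,\mathbf f_{d'}\}$;
- a number $\epsilon\in(0,1/2]$.

Draw independent biases $\theta_j$ with density $\epsilon^{-1}\cos^2(\pi\theta/(2\epsilon))$ on $[-\epsilon,\epsilon]$. Given the biases, draw independent signs $\chi_t$ with mean $\theta_j$ for $t\in I_j$. For $t\in I_j$, set

$$w_t=\frac{\mathbf c_t-\chi_tB\mathbf e_{\iota(j)}}{\sqrt2},\qquad u_t^\theta=\frac{\theta_j\mathbf e_{\iota(j)}}{2\sqrt2}.$$

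In all other rounds set $w_t=\mathbf c_t/\sqrt2$ and $u_t^\theta=0$. In both cases $\|w_t\|\le1$.

**Lemma B.1.** *The expected cost of any algorithm exceeds that of the inputs $u^\theta$ by at least $\frac3{16}|\mathcal J|\log(1+N\epsilon^2/8)$.*

*Proof.* The total cost is $\sum_{t<T}(\|u_t\|^2+\|Bu_t+w_t\|^2)+\|u_T\|^2$. For $t\notin\bigcup_jI_j$, the term containing $u_t$ is minimized at $u_t=0$.

For $t\in I_j$, condition on the biases, the past and $u_t$. Completing the square shows that the term containing $u_t$ has expected excess at least $\frac14(\hat\theta_t-\theta_j)^2$, where $\hat\theta_t=2\sqrt2\langle u_t,\mathbf e_{\iota(j)}\rangle$.

We use the van Trees inequality (Gill and Levit, 1995). Suppose a prior on a compact interval has an absolutely continuous density that vanishes at the endpoints and has Fisher information $I_0$. Suppose the observation comes from a regular family with Fisher information $I(\theta)$. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/(\mathbb EI(\theta)+I_0)$.

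Here $I_0=\pi^2/\epsilon^2$, and $s$ signs have information $s/(1-\theta_j^2)\le4s/3$. The other coins and the algorithm's randomness are independent of $\theta_j$ and its signs, so we may condition on them. The rounds in $I_j$ therefore contribute at least

$$\frac14\sum_{s=0}^{N-1}\frac1{4s/3+\pi^2/\epsilon^2}\ge\frac3{16}\log\Big(1+\frac{4N\epsilon^2}{3\pi^2}\Big)\ge\frac3{16}\log\Big(1+\frac{N\epsilon^2}8\Big).\qquad∎$$

### B.2 Proof of Theorem 3

Let $\sigma=\sqrt{kT}/d_x$ and $n=\min\{d',\lfloor\sqrt{k'T}\rfloor,T-2\}$. Since $T\ge k+2\ge3$,

$$n\ge k',\qquad\tfrac14d_x\min\{1,\sigma\}\le n\le d_x\min\{1,\sigma\}.$$

Take $\mathcal J=[n]$ and any disjoint sets $I_j$ of size $N=\lfloor(T-2)/n\rfloor\ge T/(6n)$. Choose $\iota$ so that each value has at most $\lceil n/k'\rceil$ preimages. Let $\epsilon=\frac12\lceil n/k'\rceil^{-1/2}$, so that $\epsilon^2\ge k'/(8n)$. Put $\mathbf c_{t-1}=\mathbf f_j$ for $t\in I_j$, and let all other cues be zero.

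Define $K^\theta$ by $K^\theta\mathbf f_j=-\theta_j\mathbf e_{\iota(j)}/2$ for $j\le n$, and let it vanish on the other coordinate vectors. Its rows have disjoint supports, so $\|K^\theta\|\le\frac\epsilon2\lceil n/k'\rceil^{1/2}=\frac14$. For $t\ge2$ the unactuated part of $x_t$ is $\mathbf c_{t-1}/\sqrt2$ under any policy. Hence the law $K^\theta$ plays exactly $u^\theta$. By Lemma B.1,

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{3n}{16}\log\Big(1+\frac{kT}{1152\,n^2}\Big)\ge\frac{3d_x}{64}\min\{1,\sigma\}\log\Big(1+\frac{\max\{1,\sigma^2\}}{1152}\Big).$$

Use $\log(1+y/1152)\ge\log(1+y)/1152$, and treat $\sigma\le1$ and $\sigma>1$ separately. In both cases the right side is at least $c\,d_x\log(1+\sigma)$. The disturbances do not depend on the algorithm's actions, so some fixed realization attains this bound. ∎

### B.3 Proof of Theorem 4

Let $h=\lfloor\frac18\log_2T\rfloor$, $\ N=\lfloor(T-2)/(d'h)\rfloor$ and $\epsilon=T^{-1/8}/\sqrt{d_x}$. Take $\mathcal J=[d']\times[h]$ and $\iota\equiv1$.

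Starting at round $2$, form $Nd'$ consecutive blocks of $h$ rounds, and assign $N$ blocks to each $j\in[d']$. If the block $\{t_0+1,\dots,t_0+h\}$ is assigned to $j$, put $\mathbf c_{t_0}=\mathbf f_j$ and place $t_0+i$ in $I_{(j,i)}$. All other cues are zero.

For $i\le h$, define $M^{[i]}\mathbf f_j=-\theta_{(j,i)}\mathbf e_1/2$, and let $M^{[i]}$ vanish on the range of $B$. For $i>h$, let $M^{[i]}=0$. Then $\|M^{[i]}\|\le T^{-1/8}\le2^{-h}$, so this DAP belongs to the class.

At round $t_0+i$, the only nonzero cue among the previous $h$ rounds is $\mathbf c_{t_0}$. At rounds outside the blocks there is none. So this DAP plays $u^\theta$.

For $T\ge\max\{d_x^8,T_0\}$ we have $N\ge T/(6d_xh)$, and hence $N\epsilon^2/8\ge\sqrt T/(48h)$. Lemma B.1 bounds the expected regret below by

$$\frac3{16}d'h\log\Big(1+\frac{\sqrt T}{48h}\Big)\ge c\,d_x\log^2T.$$

As before, some fixed realization attains this bound. ∎
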